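# Wide Networks Can Unlearn the Value Function: Blow-Up and Tight Overparameterization Bounds for Projection-Free Neural TD Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** Guarantees for temporal difference (TD) learning with wide ReLU networks typically rely on projection or early stopping. We show that these safeguards cannot simply be removed, even with on-policy i.i.d. samples, a linear value function, the standard symmetric Gaussian initialization and arbitrarily small step-sizes. For every large width $m$, we construct a Markov reward process with $O(\log m)$ states on which, with high probability, the error of projection-free Neural TD learning first falls below $m^{-1/6}$ and then grows to $m^{1/12-\eta}$, where $\eta>0$ is arbitrarily small. A single countable-state process exhibits this blow-up at all large widths. The construction also shows that the width $\widetilde O(\epsilon^{-6})$ of Cayci, Satpathi, He and Srikant is tight, up to logarithms, at the training time they prescribe. Max-norm regularization needs only width $O(\epsilon^{-2})$, so the gap between their two upper bounds is a true separation. The proof builds a cascade in which dying neurons store an error and bootstrapping amplifies it.

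## I. Introduction

On-policy TD learning with linear features is stable [2], and its finite-time guarantees need no projection [6]. A very wide network in the neural tangent kernel (NTK) regime is nearly linear in its parameters. It is therefore natural to expect on-policy Neural TD learning to be stable too, at least when the value function is realizable.

Existing finite-time results stop short of this. Most of them project the parameters onto a ball around the initialization [3]–[5]. Cayci, Satpathi, He and Srikant [1] removed the projection, at the price of stopping at a prescribed time and using width $\widetilde O(\epsilon^{-6})$ for target error $\epsilon$. With a max-norm constraint, they needed only width $\widetilde O(\epsilon^{-2})$ and no stopping deadline.

Both results are upper bounds, which leaves two questions. Does anything go wrong if the projection-free algorithm keeps running? Is max-norm regularization better, or only easier to analyze? We answer both.

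### A. Main Contributions

- **Blow-up after convergence:** Projection-free Neural TD learning can reach a vanishing error and then lose it. The later error grows polynomially with the width, although the rewards and the value function are bounded by one.

- **Tight overparameterization bound:** The $O(1/S)$ bound on the squared error at training time $S$ holds up to $S\approx m^{1/3}$ and fails beyond it. Hence the exponent $6$ in [1] cannot be improved.

- **Separation from max-norm regularization:** On the same instances, the max-norm regularized algorithm is accurate at all large training times.

- **Analytical techniques:** We follow the stochastic iterates after the linearization has broken down, through a cascade of $\Theta(\log m)$ stages with geometrically increasing errors.

### B. Comparison with Previous Results

Table I summarizes the comparison. The analyses in [3]–[5] use projection, and the recent mean-field convergence theorem [7] uses injected noise and quadratic regularization. For a fixed finite problem, lazy TD learning converges once the output scale is large enough, under nondegeneracy conditions [8]. Our instances show that no width polynomial in the number of states can replace such conditions.

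The classical counterexamples are of a different kind. Those in [10], [11] sample off-policy. The spiral of [2] and its generalization in [9] use specially designed approximators. For homogeneous approximators such as ReLU networks, [9] proves a positive result: along the mean dynamics, the $\liminf$ of the norm of the estimate is bounded independently of the width. We show that the peak of the estimate along the algorithm's trajectory admits no such bound.

Tight time limits for the NTK approximation are known for square-loss gradient flow with a Lipschitz Jacobian [12], where the loss never increases. To our knowledge, no earlier work proves a blow-up, or a matching width lower bound, for realizable on-policy TD learning from the NTK initialization.

Two of our ingredients are known. A transition from a feature vector to a larger multiple of it is the amplifying step in the example of [11]. The inactivation of ReLU neurons during reinforcement learning is well documented [14]. Our contribution is to combine these effects into an on-policy cascade.

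**Table I.** Width needed for error $\epsilon$.

| Paper | Regularization | Width | Longer training |
|---|---|---|---|
| [3] | $\ell_2$-projection | $O(\epsilon^{-8})$, plus an approximation error | Guarantee persists |
| [1] | Max-norm | $\widetilde O(\epsilon^{-2})$ | Guarantee persists |
| [1] | Stopping at $S\asymp\epsilon^{-2}$ | $\widetilde O(\epsilon^{-6})$ | No guarantee |
| This paper | Stopping at $S\asymp\epsilon^{-2}$ | $\widetilde\Omega(\epsilon^{-6})$ | Error can reach $m^{1/12-\eta}$ |

### C. Notation

We write $L=\log m$, $\sigma(z)=z_+=\max\{z,0\}$, and $\varphi$ for the standard normal density. For a sequence $X$, its increment is $\delta X(t)=X(t+1)-X(t)$. The norm of $L^2(\pi)$ is $\|\cdot\|_\pi$.

## II. System Model

Consider an ergodic Markov chain with transition kernel $P$ and stationary distribution $\pi$. Each state $s$ has a reward $r(s)$ and a feature vector $x=\psi(s)$. For a discount factor $\gamma\in(0,1)$, the value function solves $V=r+\gamma PV$.

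**Assumption 1.** Every state has $\|\psi(s)\|_2\le1$ and $|r(s)|\le1$.

**Assumption 2.** $V(s)=v^\top\psi(s)$ for some vector $v$ with $\|v\|_2\le1$.

We call a process satisfying both assumptions an *instance*. Assumption 2 is a special case of the realizability assumption of [1], with constant $\bar\nu=2$, because $v^\top x=\mathbb E[2v^\top x\,\mathbb 1\{w^\top x\ge0\}]$ for standard Gaussian $w$.

**Remark 1.** The model in [1] takes rewards in $[0,1]$ and appends a constant coordinate to the features. Our instances use signed rewards and have no constant coordinate. The upper bounds of [1] do not depend on either convention. We verify this in Appendix C, so all our comparisons are within one model.

### A. Neural Network Architecture

For even $m$, let
$$Q(x;W)=\frac1{\sqrt m}\sum_{i=1}^m a_i\,\sigma(W_i^\top x).$$
Neurons are initialized in $m/2$ independent pairs of *twins*. Twins share a standard Gaussian vector $W_i(0)$ and have opposite signs $a_i\in\{\pm1\}$. The signs stay fixed. This is the initialization of [1], and it gives $Q(\cdot;W(0))=0$.

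## III. Neural Temporal Difference Learning Algorithms

At step $t$, draw $s_t\sim\pi$ and $s_t'\sim P(s_t,\cdot)$ independently of the past, with features $x_t,x_t'$. Put $Q_t=Q(\cdot;W(t))$ and $\Delta_t=r(s_t)+\gamma Q_t(x_t')-Q_t(x_t)$.

(1) **Projection-free Neural TD learning (PF-NTD)** performs the update
$$\delta W_i(t)=\frac{\alpha a_i}{\sqrt m}\,\Delta_t\,\mathbb 1\{W_i(t)^\top x_t\ge0\}\,x_t. \tag{1}$$

(2) **Max-norm regularized Neural TD learning (MN-NTD)** performs the same update and then projects each $W_i$ onto the ball of radius $R/\sqrt m$ around $W_i(0)$.

The averaged output is $\overline Q_T=Q(\cdot;\widehat W_T)$, where $\widehat W_T=\frac1T\sum_{t<T}W(t)$. We call $S=\alpha T$ the *training time*.

## IV. Main Results

### A. Failure of Projection-Free Neural TD Learning

**Theorem 1.** For every $\eta\in(0,1/12)$ there are $\gamma_0<1$ and $c_0,C_0,m_0>0$ with the following property. Let $\gamma\in[\gamma_0,1)$, let $m\ge m_0$ be even, and let $\tau\ge m^{1/3}L^{10}$. There is an instance whose number of states and feature dimension are at most $C_0\log m$, such that for each $\alpha\in(0,m^{-1/3}]$, PF-NTD satisfies the following with probability at least $1-m^{-1/3}$.

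(a) $\|Q_0-V\|_\pi\ge1/4$, and $\|Q_t-V\|_\pi\le m^{-1/6}$ at $t=\lceil L^2/\alpha\rceil$.

(b) Simultaneously for all $t\geq1$ with $\alpha t\le\tau m^{1/2-\eta}$,
$$\min\big\{\|Q_t-V\|_\pi^2,\ \|\overline Q_t-V\|_\pi^2\big\}\ \ge\ \frac{c_0}{\tau L^2}\Big(1+\frac{\alpha t}{\tau}\Big)^{1-\eta}. \tag{2}$$

The proof is in Section V.

**Corollary 1.** For $\eta,\gamma,\alpha$ as above and all large even $m$, each of the following holds on some instance with probability at least $1-m^{-1/3}$. Each applies to both the last iterate and the averaged output.

(i) *Blow-up.* The error is at least $m^{1/12-\eta}$ at a deterministic training time smaller than $m^{5/6}$.

(ii) *No good stopping time.* The error is at least $\sqrt{c_0}\,m^{-1/6}L^{-6}$ at every training time up to $m^{5/6-\eta}$. Any stopping rule in this range therefore needs $m=\widetilde\Omega(\epsilon^{-6})$, even if it knows $V$.

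(iii) *Sharp deadline.* For any prescribed training time $S\ge m^{1/3}L^{13}$, the squared error at $\alpha T=S$ is at least $L^3/S$.

*Proof.* For (i) and (ii), take $\tau=m^{1/3}L^{10}$. At the end of its range, the right side of (2) is at least $c_0L^{-12}m^{1/6-3\eta/2}$. For (iii), take $\tau=S/L^3$. ∎

If the features may be finitely supported vectors in $\ell^2$, one instance works for all widths. In that case each $W_i(0)$ is a sequence of independent standard normal variables.

**Theorem 2.** For $\eta$ and $\gamma$ as in Theorem 1, there is a single countable-state instance such that, for every large even $m$ and every $\alpha\in(0,m^{-1/3}]$, PF-NTD satisfies
$$\mathbb P\Big(\sup_t\|Q_t-V\|_\pi\ge m^{1/12-\eta}\Big)\ge1-m^{-1/3}.$$

The proof is in Appendix B.

### B. Separation from Max-Norm Regularized Neural TD Learning

The next statement is a version of Theorems 1 and 2 of [1] for our model.

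**Proposition 1 (after [1]).** There is a constant $C$, depending only on $\gamma$, such that the following hold on every instance with $S=\alpha T\ge1$.

(a) MN-NTD with $R=2$ satisfies $\mathbb E\|\overline Q_T-V\|_\pi^2\le C(1/S+\alpha+1/m)$.

(b) If $m\ge CS^3$ and $\alpha\le1/(CS^2L)$, then PF-NTD satisfies $\|\overline Q_T-V\|_\pi^2\le C/S$ with probability at least $9/10$.

Take $S\asymp\epsilon^{-2}$, as in [1]. MN-NTD reaches error $O(\epsilon)$ at width $\epsilon^{-2}$. PF-NTD does so at width $O(\epsilon^{-6})$. By Corollary 1(iii), it fails to do so at large widths with $mL^{39}\le S^3$, for every step-size $\alpha\le1/S$.

### C. Remarks

*The effect is specific to TD learning.* For a reversible chain, the mean dynamics is a gradient flow of $\langle e,(I-\gamma P)e\rangle_\pi$, where $e=Q-V$ [13]. The error can then grow by at most a factor $\sqrt{(1+\gamma)/(1-\gamma)}$. Sampling noise is not the cause of the blow-up either, since $\alpha$ may be arbitrarily small.

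*Scope.* The discount factor is close to one but independent of $m$. The constants are large and have not been optimized. We prove a finite-time excursion whose height diverges with the width, and make no claim about $t\to\infty$ at fixed width. The width lower bounds concern the training times stated in Corollary 1.

## V. Analysis of the Neural TD Learning Algorithm

We choose a large absolute constant $\Lambda$, then a small constant $\kappa=\kappa(\Lambda,\eta)$, then $\gamma_0$, and finally $m_0$. Constants in $O(\cdot)$ are absolute and do not depend on $\Lambda$. Constants in $O_\kappa(\cdot)$ may depend on $\Lambda,\kappa,\eta$. Terms $o(\cdot)$ refer to $m\to\infty$ and are uniform in $\alpha$, $\tau$, $\gamma$, the stage, the neuron and the time.

**Proof outline.** Each stage contains a *latch*, made of two almost parallel feature vectors, and a *filter*, made of two more.

1. We design the chain so that each stage receives a weak input from the previous one.
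2. We reduce a stage to four scalar variables and the few neurons that distinguish the two latch vectors.
3. We show that the normalized errors remain bounded.
4. We show that the input kills the latch neurons that could later undo the error. The latch then retains an error larger than that of the previous stage.
5. The filter slowly converts this error into an input for the next stage, and we conclude by induction.

### A. Step 1: Construction of the instance

**Scales.** Set
$$p=L^{-3},\quad G=\frac1{2\Lambda\sqrt\kappa},\quad \tau_n=\tau\kappa^{-n},\quad A_n=\frac{G^n}{\sqrt{p\tau L^2}},\quad \ell_n=\Big(\frac{\kappa p\tau_nA_n^2}{m}\Big)^{1/3}.$$
For small $\kappa$ we have $\kappa^{-(1-\eta)}\le G^2\le\kappa^{-1}$. Let $N=O_\kappa(L)$ be the least integer with $\kappa^{-N}\ge m^{1/2-\eta}$. Since $\ell_n^3=\kappa(G^2/\kappa)^n/(mL^2)$,
$$\ell_n^3\ge\frac1{mL^2},\qquad \ell_n^{3/2}\,\frac{\tau_{N+2}}{\tau_n}=O_\kappa(m^{-\eta})\qquad(1\le n\le N). \tag{3}$$

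**Nodes.** Take orthonormal vectors $e_*,e_0$ and, for each stage $n\in\{1,\dots,N\}$, two further planes. All these subspaces are mutually orthogonal. The following vectors are called *nodes*.

- $x_*=e_*$, and the *trigger* $x_{0,1}=L^{3/4}A_0e_0$.
- In the first plane of stage $n$, the latch nodes $x_{n,1}=\mu_n(1,0)$ and $x_{n,2}=\mu_n(1,\ell_n)$, where $\mu_n=A_n/(\sqrt m\,\ell_n^2)=(\kappa p\tau_n\ell_n)^{-1/2}$.
- In the second plane, the filter nodes $x_{n,j}=\sqrt{\kappa L/(2p\tau_n)}\;\hat x_j$ for $j=3,4$. The unit vectors $\hat x_3,\hat x_4$ are chosen, by continuity in their angle, so that for standard Gaussian $w$,
$$\hat x_3^\top\hat x_4\;\mathbb P(w^\top\hat x_3\ge0,\ w^\top\hat x_4\ge0)=\tfrac12-\tfrac1L .$$

Every node other than $x_*$ has squared norm $O_\kappa(L^{-6})$. Define
$$V(x)=\big(\tfrac12e_*+L^{-3/4}e_0\big)^\top x,\qquad e=Q-V,\qquad q_{n,j}=e(x_{n,j})/A_n .$$
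Initially $q_{0,1}=-1$, and $q_{n,j}=0$ for $n\ge1$.

**Transitions.** There is a restart state with feature vector $0$. From it, the chain picks one of finitely many disjoint paths, follows it deterministically, and returns. Every path state has feature vector $\zeta x$ for a node $x$ and a *height* $\zeta\in(0,2]$. We say that the state *lies on* $x$.

One path consists of a single state with feature vector $x_*$. The other paths, described below, contain $O_\kappa(L)$ states in total. We choose the restart probabilities so that each of these states has stationary probability $p$. The state on $x_*$ then has probability $1/2-o(1)$.

Set $r=V-\gamma PV$. Since $|V|\le1/2$ on all states, both assumptions hold. A sample at the restart state causes no update. A sample at any other state $s$ has TD error $\Delta(s)=\gamma e(s')-e(s)$, where $s'$ is its successor.

A *link from $x$ to $x'$ with weights $(a,b)$* is a path of $2K$ states. It passes through heights $\frac iK\frac a{\sqrt\gamma}$ on $x$ for $i=1,\dots,K$, and then through heights $\frac iK\frac b{\sqrt\gamma}$ on $x'$ for $i=K,\dots,1$.

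Define the *force* on a node as the sum of $\zeta(s)\Delta(s)$ over the states on it. By positive homogeneity of $e$, a link contributes
$$ab\,e(x')-c_\gamma a^2e(x)\ \text{ at }x,\qquad -c_\gamma b^2e(x')\ \text{ at }x',$$
where
$$c_\gamma=\frac1{K^2}\Big(\frac1\gamma\sum_{i\le K}i^2-\sum_{i<K}i(i+1)\Big)\ \downarrow\ \frac12+\frac1{2K}\quad\text{as }\gamma\uparrow1 .$$
Fix $K$ and $\gamma_0\ge1/2$ so that $c_\gamma\le\frac12+\frac\kappa8$ for $\gamma\ge\gamma_0$. Stage $n$ has four links:

| From | To | Weights |
|---|---|---|
| $x_{n,2}$ | $x_{n,3}$ | $(1,1)$ |
| $x_{n,3}$ | $x_{n,2}$ | $(1,1)$ |
| $x_{n,3}$ | $x_{n,4}$ | $(\sqrt2,\sqrt2)$ |
| $x_{n,3}$ | $x_{n-1,1}$ | $(\sqrt\kappa/2,\,1)$ |

The resulting coefficients of $-e(x_{n,j})$ in the force on $x_{n,j}$ are at most $c_\gamma$, $2c_\gamma$, $(4+\kappa/4)c_\gamma$ and $2c_\gamma$. A one-state path of height $\zeta$ adds $\zeta^2$ to this coefficient. We add one on each node to raise the four coefficients to exactly $1$, $1+\kappa$, $2+\kappa$ and $1+\kappa$.

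The chain is irreducible. It is aperiodic because it has cycles of lengths $2$ and $2K+1$.

Fix a stage $n\ge1$ and drop its index. Since $\sqrt\kappa/2=\kappa\Lambda G$, the force on node $j$ is $A_nF_j$, where
$$\begin{aligned}F_1&=-q_1,& F_2&=q_3-(1+\kappa)q_2,\\ F_3&=u+q_2-(2+\kappa)q_3+2q_4,& F_4&=-(1+\kappa)q_4,\end{aligned} \tag{4}$$
and $u=\kappa\Lambda\,q_{n-1,1}$ is the input.

**Lemma 1.** We always have $q_{0,1}\in[-1,0]$. With probability $1-O(1/m)$, Theorem 1(a) holds, and $q_{0,1}=-1+o(1)$ at both $W(t)$ and $\widehat W_t$ whenever $\alpha t\le\tau_2$.

*Proof.* The trigger carries only the descending half of a link. A sample on it therefore has $\Delta_t=-\lambda\, e(x_{0,1})$ with $0<\lambda\le2$. It moves $e(x_{0,1})$ toward zero by at most $4\alpha\|x_{0,1}\|^2|e(x_{0,1})|$, which proves the first claim.

By a Chernoff bound, there are $O_\kappa(p\tau/\alpha)$ such samples up to training time $\tau_2$. Hence
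$$\frac1{\sqrt m}\sum_i\big|(W_i(t)-W_i(0))^\top x_{0,1}\big|=O_\kappa\big(p\tau\|x_{0,1}\|^2\big)A_0=O_\kappa(L^{-1/2})A_0 .$$
By convexity, the same bound holds for $\widehat W_t$. This proves the last claim.

For (a), the state on $x_*$ gives $\|V\|_\pi\ge1/4$. With probability $1-O(1/m)$, at least $m/5$ neurons have $a_i=1$ and $W_i(0)^\top x_*>0$, and at least a third of the first $\lceil L^2/\alpha\rceil$ samples lie on $x_*$. These neurons stay active on $x_*$, and each such sample multiplies $e(x_*)$ by a factor in $[1-\alpha,1-\alpha/5]$. Thus $|e(x_*)|\le \exp(-L^2/15)$ at $t=\lceil L^2/\alpha\rceil$.

The maximum of $|e|$ over the other nodes starts at $A_0$ and grows by at most a factor $1+O_\kappa(\alpha L^{-6})$ per step. At that time it is therefore at most $2A_0$. These nodes contribute $O_\kappa(LpA_0^2)=o(m^{-1/3})$ to the squared error. ∎

### B. Step 2: Reduction of a stage

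**Definition 1.** Let $T_{\max}=\lceil\tau_{N+2}/\alpha\rceil$. Let $t_\star$ be the first time at which $|q_{n,j}|>10$ for some $n,j$, or $T_{\max}$ if that is earlier.

Stage $n$ has the local clock $\theta_t=\alpha t/\tau_n$. For $t'\le t$, write $\vartheta=\theta_t-\theta_{t'}$. The symbol $\sum$ without indices runs over the steps $t',\dots,t-1$, and $\int X=(\alpha/\tau_n)\sum X$.

Define the accumulated update at node $j$ by $h_j(0)=0$ and
$$\delta h_j(t)=\frac{\alpha\,\zeta(s_t)\Delta_t}{\kappa p\tau_nA_n}\,\mathbb 1\{s_t\text{ lies on }x_{n,j}\}.$$
The conditional mean of $\delta h_j$ is $\kappa^{-1}F_j\,\delta\theta$. Let $g_{ij}=\mathbb 1\{W_i^\top x_{n,j}\ge0\}$.

**Latch coordinates.** Write the component of $W_i$ in the latch plane as $(\ell\xi_{i1},w_i)$, and put $\xi_{i2}=\xi_{i1}+w_i$. Then $g_{ij}=\mathbb 1\{\xi_{ij}\ge0\}$ for $j=1,2$, and (1) reads exactly
$$\delta\xi_{i1}=a_i(g_{i1}\delta h_1+g_{i2}\delta h_2),\qquad \delta w_i=a_i\ell^2g_{i2}\delta h_2,\qquad q_j=\frac1{m\ell}\sum_ia_i(\xi_{ij})_+ . \tag{5}$$
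A neuron is *dead*, *half-active* or *fully active* according as $g_{i1}+g_{i2}$ is $0$, $1$ or $2$. A dead neuron never moves in this plane again.

We classify neurons by their initial positions.

- The *strip* consists of the half-active neurons. Such a neuron has *type $j$* if $g_{ij}(0)=1$.
- The *edge* consists of those with $0\le\min_j\xi_{ij}(0)\le\sqrt\ell$.
- The *bulk* consists of those with $\min_j\xi_{ij}(0)>\sqrt\ell$.
- The *core* consists of the strip neurons with $|w_i(0)|\le\sqrt\Lambda$ and $\min_j|\xi_{ij}(0)|\ge1/\sqrt\Lambda$.

The *mass* of a set $B$ of neurons is $\frac1{m\ell}\sum_{i\in B}|w_i(0)|$.

**Filter coordinates.** With $b=\kappa\sqrt{L\ell^3/2}$, the component of $W_i$ in the filter plane obeys
$$\delta W_i=a_ib\sum_{j=3,4}g_{ij}\hat x_j\,\delta h_j,\qquad q_j=\frac{\kappa^2L}{2mb}\sum_ia_i\sigma(W_i^\top\hat x_j). \tag{6}$$

**Lemma 2 (Concentration).** With probability $1-O_\kappa(L/\sqrt m)$, the following hold in every stage.

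(i) The bulk contains $km$ neurons, where $k=\frac12+o(1)$. The strip and edge together contain at most $m\ell$ neurons, and the edge has mass $o(1)$.

(ii) Each of the four classes of strip neurons, by type and sign, has mass $\varphi(0)/4+o(1)\in[0.099,0.1]$. The strip neurons outside the core have total mass at most $0.004$.

(iii) Only $O(mL\ell^{3/2})$ neurons have $\min_{j=3,4}|W_i(0)^\top\hat x_j|\le L\ell^{3/2}$. For $j,j'\in\{3,4\}$, the average $\frac1m\sum_ig_{ij}(0)g_{ij'}(0)$ is within $L^{-2}$ of its mean.

(iv) For $t'\le t\le t_\star$, each $j$, and each weight $g\in\{1,g_{12},\dots,g_{m2}\}$,
$$\sum g\,\delta h_j=\frac1\kappa\int gF_j+o(\ell)(1+\vartheta),\qquad \sum|\delta h_j|\le O_\kappa(\vartheta)+o(\ell). \tag{7}$$
In particular, every single increment $\delta h_j$ before $t_\star$ is $o(\ell)$.

The proof is in Appendix A. From now on we work on the events of Lemmas 1 and 2, and the argument is deterministic. Define
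$$c=\frac k\ell(h_1+h_2),\quad y=k\ell h_2,\quad f=\frac{\kappa^2(L-1)}4(h_3+h_4),\quad z=\frac{\kappa^2}2(h_3-h_4).$$
Let $\rho_j$ be the contribution of the strip and the edge to $q_j$ in (5).

**Lemma 3.** For $t\le t_\star$,
$$q_1=c+\rho_1,\quad q_2=c+y+\rho_2,\quad q_3=f+\tfrac z2+o(1),\quad q_4=f-\tfrac z2+o(1), \tag{8}$$
and $|\rho_j|\le1/2$. Every strip or edge neuron satisfies
$$w_i(t)=w_i(0)+o(1),\qquad \min_j\xi_{ij}(t)\le3\sqrt\ell. \tag{9}$$

*Proof.* The first part of (9) follows from (3), (5) and (7).

Put $\beta_1=h_1+h_2$ and $\beta_2=\beta_1+\ell^2h_2$. A fully active neuron has $\delta\xi_{ij}=a_i\delta\beta_j$. Suppose inductively that $|\beta_1|,|\beta_2|\le\sqrt\ell$ up to time $t$. Then the bulk stays fully active. The initial values of twins cancel, so the bulk contributes exactly $k\beta_j/\ell$ to $q_j$. This gives the first two identities in (8).

A strip or edge neuron starts each fully active period with $\min_j\xi_{ij}\le\sqrt\ell$, and this minimum changes by at most $2\sqrt\ell$ during the period. This proves (9). Consequently $(\xi_{ij})_+\le|w_i(0)|+o(1)$, and $|\rho_j|\le0.4+o(1)$. If $t<t_\star$, then $|q_j|\le10$ gives $\beta_j(t)=O(\ell)$, so the inductive hypothesis extends to $t+1$.

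For the filter, suppose inductively that $|h_3|,|h_4|\le50/\kappa^2$. Since $b=o(L\ell^{3/2})$, every neuron outside the exceptional set of Lemma 2(iii) keeps its initial gates. Each exceptional neuron moves by $O_\kappa(b\,\tau_{N+2}/\tau_n)$. By (3) and (6), together they affect $q_j$ by
$$O_\kappa\big(L^2\ell^{3/2}\tau_{N+2}/\tau_n\big)=o(1).$$
Therefore
$$q_3=\tfrac{\kappa^2L}2\big[\tfrac12h_3+(\tfrac12-\tfrac1L)h_4\big]+o(1),$$
and symmetrically for $q_4$. These are the last two identities in (8). If $t<t_\star$, they give $|h_3-h_4|\le41/\kappa^2$ and $h_3+h_4=o(1)$, which extends the hypothesis. ∎

By (5), (7) and (8), each of $c,y,f,z,\rho_j,q_j$ changes by $o(1)$ in one step. In particular, $|q_j|\le11$ up to and including $t_\star$. Over a longer interval, each of $y,\rho_1,\rho_2,q_3$ changes by at most
$$O_\kappa(L\vartheta)+o(1). \tag{10}$$

### C. Step 3: The normalized errors stay bounded

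We use an elementary comparison principle.

**Lemma 4.** Let $X(0)=0$, $|\delta X|\le E$, $|Y|\le B$ and $\lambda>0$. Suppose that for all $t'\le t$,
$$\Big|X(t)-X(t')-\lambda\int(Y-X)\Big|\le E(1+\lambda\vartheta).$$
Then $|X|\le B+3E$.

*Proof.* Suppose $X(t)>B+E$, and let $t'$ be the first step of the current excursion above $B+E$. Then $X(t')\le B+2E$, and $Y-X\le-E$ throughout the excursion. Hence $X(t)\le X(t')+E$. The lower bound is symmetric. ∎

Let $D=q_2-q_1=y+\rho_2-\rho_1$ be the *gap* across the latch.

**Lemma 5.** We have $t_\star=T_{\max}$. For $t'\le t\le T_{\max}$, we have $|D|\le2.1$, $|z|\le0.8$, and
$$F_2=q_1+o(1), \tag{11}$$
$$\int q_1=\int(u-z)+O(\kappa)\vartheta+o(1), \tag{12}$$
$$z(t)-z(t')=\kappa\int(D-3z)+O(\kappa^2\Lambda)\vartheta+o(1). \tag{13}$$

*Proof.* We first work up to $t_\star$, where $u=O(\kappa\Lambda)$.

**Proving (11).** Let $X=-(F_1+F_2)$. By (4) and (8),
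$$X=(2+\kappa)c+\big[\rho_1+(1+\kappa)(y+\rho_2)-q_3\big].$$
By (7), $c(t)-c(t')=-\frac k{\kappa\ell}\int X+o(1)(1+\vartheta)$. The bracket obeys (10), and $L\ell=o(1)$ by (3). Lemma 4 therefore applies with $\lambda=(2+\kappa)k/(\kappa\ell)$, $Y=0$ and $E=o(1)$. This proves (11), and hence $q_3=2q_1+D+O(\kappa)$.

**Proving (12) and (13).** Put $\Sigma=F_3+F_4$. From (4) and (8),
$$\Sigma=u-q_1-z+O(\kappa),\qquad \tfrac12(F_3-F_4)=\tfrac12\Sigma+2q_1+D-z+O(\kappa). \tag{14}$$
By (7),
$$f(t)-f(t')=\tfrac{\kappa(L-1)}4\int\Sigma+o(1)(1+\vartheta). \tag{15}$$
Since $f$ is bounded and $L\to\infty$, we get $\int\Sigma=o(1)(1+\vartheta)$. The first identity in (14) now gives (12). Next, (7) gives
$$z(t)-z(t')=\tfrac\kappa2\int(F_3-F_4)+o(1)(1+\vartheta).$$
Substituting the second identity in (14), and then (12), gives (13).

**Closing the bounds.** By (7), (11) and (12),
$$y(t)-y(t')=\frac{k\ell}\kappa\Big[-\int z+O(\kappa\Lambda)\vartheta\Big]+o(1).$$
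Since $z$ is bounded, (13) gives $\int z=\frac13\int D+O(\kappa\Lambda)\vartheta+O_\kappa(1)$. Thus
$$y(t)-y(t')=\frac{k\ell}{3\kappa}\Big[\int(\rho_1-\rho_2-y)+O(\kappa\Lambda)\vartheta\Big]+o(1).$$
Lemma 4, with $E=O(\kappa\Lambda)$, yields $|y|\le1.1$ and so $|D|\le2.1$. Applied to (13), it yields $|z|\le0.8$.

Finally, $f=2q_1+D-z/2+O(\kappa)$, so
$$\Sigma=\tfrac12\big(D-\tfrac52z-f\big)+O(\kappa\Lambda).$$
Lemma 4 applied to (15) yields $|f|\le4.2$. These bounds imply $|q_j|\le6$ in every stage, including at time $t_\star$. Hence $t_\star=T_{\max}$. ∎

### D. Step 4: The latch stores an error

**Definition 2.** Stage $n$ is *driven with sign* $\varsigma\in\{\pm1\}$ if, in its own clock, for all $t'\le t$ with $\theta_t\le1$,
$$\varsigma\int q_{n-1,1}\ \ge\ \int\Big(\frac\theta{100}-\frac1\Lambda\Big)-o(1).$$

The next lemma is the key step. Beyond boundedness, it assumes nothing about the input after local time $1$.

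**Lemma 6.** If stage $n$ is driven with sign $\varsigma$, then $\varsigma D\ge0.08$ at $W(t)$ for $1\le\theta_t\le\kappa^{-2}$. The same holds at $\widehat W_t$ for $\kappa^{-1}\le\theta_t\le\kappa^{-2}$.

*Proof.* We treat $\varsigma=1$. The other case follows by exchanging the roles of $a_i=1$ and $a_i=-1$. All times below satisfy $\theta_t\le\kappa^{-2}$. On this range $y=o(1)$, and the error in the first formula of (7) is $o(\ell)$.

**Choosing a reference time.** Let $I(t)=\kappa^{-1}\int_0^tq_1$. By (7) and $h_1+h_2=O(\ell)$,
$$h_1=-I+o(\ell),\qquad h_2=I+o(1).$$
For $\theta_t\le1$, (13) gives $z=O(\kappa)$. Then (12) and Definition 2 give
$$I(t)-I(t')\ \ge\ \int\Big(\frac{\Lambda\theta}{100}-O(1)\Big)-o(1)\ \ge\ -O(1/\Lambda). \tag{16}$$
Let $t_1$ maximize $I(t)-\theta_t$ subject to $\theta_t\le1$. For large $\Lambda$,
$$I(t_1)\ge\sqrt\Lambda+1,\qquad I(t_1)\ge I(t)\ \text{ for }t\le t_1,\qquad q_1(t_1)\ge\kappa-o(1). \tag{17}$$
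The first bound uses (16) over the whole interval. The last follows by comparing $t_1$ with $t_1-1$. We also take $\Lambda$ so large that the loss $O(1/\Lambda)$ in (16) is below $1/(2\sqrt\Lambda)$.

**Two core classes die.** Consider a core neuron of type 1 with $a_i=1$, or of type 2 with $a_i=-1$. By (5), until its gates change,
$$\xi_{ij}(t)=\xi_{ij}(0)-I(t)+o(1).$$
Its negative coordinate starts at or below $-1/\sqrt\Lambda$, so it stays negative up to $t_1$ by (16). Its other coordinate starts below $\sqrt\Lambda$. By (17), the neuron is dead at time $t_1$.

**A third class crosses the strip.** Call a core neuron of type 1 with $a_i=-1$ a *holder*. By (9), it has $w_i\le-2/\sqrt\Lambda+o(1)$, so $\xi_{i2}<\xi_{i1}$ at all times. Over a half-active period from $t'$ to $t$, both coordinates change by $I(t)-I(t')+o(\ell)$.

Each such period starts with $\xi_{i1}\ge1/\sqrt\Lambda$. By (16), a holder therefore does not die by time $t_1$. By (17), its initial half-active period ends by $t_1$. Every later such period starts with $\xi_{i2}\ge-o(\ell)$. The second bound in (17) now gives
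$$\xi_{i2}(t_1)\ge-o(\ell). \tag{18}$$

**A one-sided estimate.** We claim that
$$\rho_1(t)-\rho_1(t')\ \ge\ -\frac1\kappa\int(q_1)_+-o(1). \tag{19}$$
Consider a strip or edge neuron. If $w_i\ge0$ at some time, then (9) gives $(\xi_{i1})_+=o(1)$ at all times. Otherwise it has $g_{i1}=1$ until it dies. Until then,
$$a_i\delta\xi_{i1}=\delta h_1+g_{i2}\delta h_2,$$
and by (11),
$$F_1+g_{i2}F_2=-(1-g_{i2})q_1+o(1)\ge-(q_1)_+-o(1).$$
The step at which it dies overshoots zero by $o(1)$, and afterwards its contribution is constant. By (7), the quantity $a_i(\xi_{i1})_+$ therefore obeys the bound in (19). There are at most $m\ell$ such neurons, so (19) follows.

**Holders do not cross back.** Fix a holder and define
$$M=q_1+\frac k\ell\,\xi_{i2}=\frac k\ell(\xi_{i2}+\beta_2)-y+\rho_1 .$$
By (17) and (18), $M(t_1)\ge\kappa/2$. Let $M_0=\frac\kappa2\,3^{-3/\kappa^3}$, which is positive and independent of $m$. Suppose that $M$ first falls below $M_0$ at a time $t_2>t_1$.

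At any time in $[t_1,t_2)$ with $\xi_{i2}<0$, we have $q_1>M\ge M_0$, and hence $F_2>0$ by (11). This has two consequences on $[t_1,t_2]$.

First, $I$ increases during every half-active period. So the holder stays alive, and
$$\xi_{i2}\ge-o(\ell),\qquad\text{whence}\qquad q_1\le M+o(1). \tag{20}$$

Second, (5) gives $\delta(\xi_{i2}+\beta_2)=(1+\ell^2)(1-g_{i2})\delta h_2$. Since $(1-g_{i2})F_2\ge0$, (7) shows that $\xi_{i2}+\beta_2$ decreases by at most $o(\ell)$ over any subinterval. Together with (19), this gives
$$M(t)-M(t')\ \ge\ -\frac1\kappa\int(q_1)_+-o(1). \tag{21}$$

Suppose $M\ge M'\ge M_0$ at the start of a window of local length at most $\kappa/2$. For $t$ in the window, apply (21) from the last time $t'\le t$ at which $M\ge M'$. The first summand of the integral is $o(1)$, and all later ones have $(q_1)_+\le M'+o(1)$ by (20). Thus
$$M(t)\ge M'/2-o(1)\ge M'/3.$$
At most $3/\kappa^3$ such windows cover $[t_1,t_2]$, so $M(t_2)\ge M_0$. This is a contradiction. Hence (20) holds for all $t\ge t_1$ in our range.

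**Bounding the gap.** We have
$$D=y+\frac1{m\ell}\sum_{i\in\text{strip}\,\cup\,\text{edge}}a_i\big[(\xi_{i2})_+-(\xi_{i1})_+\big].$$
For $t\ge t_1$, the summands are as follows.

- The two dead core classes contribute zero.
- Core neurons of type 2 with $a_i=1$ have $w_i>0$, so their contributions are nonnegative.
- Each holder contributes $|w_i(0)|-o(1)$, by (9) and (20).
- Every other summand is at least $-|w_i(0)|-o(1)$.

By Lemma 2, $D\ge0.095-0.004-o(1)\ge0.09$.

This computation uses only the following linear constraints: the bulk is fully active, dead neurons have $\xi_{i1},\xi_{i2}\le0$, holders have $\xi_{i2}\ge-o(1)$, $w_i=w_i(0)+o(1)$, and $y=o(1)$. Only the constraints on the coordinates $\xi_{ij}$ of core neurons can fail before $t_1$, and these coordinates always satisfy $|\xi_{ij}|\le\sqrt\Lambda+1$.

If $\theta_t\ge1/\kappa$, at most a fraction $\kappa$ of the averaged iterates precede $t_1$. So $\widehat W_t$ satisfies the core constraints up to $O(\kappa\sqrt\Lambda)$, and its gap is at least $0.09-O(\kappa\sqrt\Lambda)\ge0.08$. ∎

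### E. Step 5: Error bound

**Lemma 7.** Stage $n$ is driven with sign $(-1)^n$ for every $1\le n\le N$.

*Proof.* The case $n=1$ follows from Lemma 1. Suppose stage $n$ is driven with sign $\varsigma$. Write its equations in the clock $\theta'=\kappa\theta$ of stage $n+1$, for $\theta'\le1$.

Equation (13) becomes $z=\int_0^{\theta'}(D-3z)+O(\kappa\Lambda)$. By Lemmas 5 and 6, $|D|\le2.1$ throughout, and $\varsigma D\ge0.08$ once $\theta'\ge\kappa$. Solving this linear integral equation gives
$$\varsigma z\ \ge\ 0.08\,\frac{1-e^{-3\theta'}}3-O(\kappa\Lambda)\ \ge\ \frac{\theta'}{100}-O(\kappa\Lambda).$$
By (12), in the same clock,
$$-\varsigma\int q_{n,1}\ \ge\ \int\Big(\frac{\theta'}{100}-O(\kappa\Lambda)\Big)-o(1).$$
For small $\kappa$, this is Definition 2 for stage $n+1$ with sign $-\varsigma$. The $o(1)$ term comes only from (12), which is uniform in $n$, so errors do not accumulate across stages. ∎

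*Proof of Theorem 1.* The events of Lemmas 1 and 2 hold together with probability at least $1-m^{-1/3}$. Part (a) is contained in Lemma 1.

The trigger and each latch node carry a state of height at least $1$ and probability $p$. For $\alpha t\le\tau_2$, Lemma 1 shows that both squared errors are at least $pA_0^2/2=1/(2\tau L^2)$.

For $\tau_{n+1}\le\alpha t\le\tau_{n+2}$ with $1\le n\le N$, Lemmas 6 and 7 show that both are at least
$$pA_n^2(q_1^2+q_2^2)\ \ge\ \frac{pA_n^2D^2}2\ \ge\ \frac{0.003\,G^{2n}}{\tau L^2}\ \ge\ \frac{0.003}{\tau L^2}\Big(\frac{\kappa^2\alpha t}\tau\Big)^{1-\eta}.$$
These ranges cover $\alpha t\le\tau m^{1/2-\eta}$. This proves (2) with $c_0=\kappa^2/1000$. ∎

## VI. Conclusion

Realizability, on-policy sampling, small step-sizes and a width exponential in the number of states do not make Neural TD learning stable. An accurate network can develop an error that grows polynomially with its width. The early stopping deadline and the width $\epsilon^{-6}$ in [1] therefore reflect the algorithm itself, and max-norm regularization removes a real failure.

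It remains open whether the blow-up occurs in a fixed finite dimension, with nonnegative rewards and a bias coordinate, or for every discount factor. The largest possible blow-up exponent is also open.

## References

[1] S. Cayci, S. Satpathi, N. He, R. Srikant, "Sample complexity and overparameterization bounds for temporal difference learning with neural network approximation," arXiv:2103.01391.

[2] J. N. Tsitsiklis, B. Van Roy, "An analysis of temporal-difference learning with function approximation," *IEEE Trans. Autom. Control*, 1997.

[3] Q. Cai, Z. Yang, J. D. Lee, Z. Wang, "Neural temporal-difference and Q-learning provably converge to global optima," arXiv:1905.10027.

[4] H. Tian, I. Ch. Paschalidis, A. Olshevsky, "On the performance of temporal difference learning with neural networks," arXiv:2312.05397.

[5] Z. Ke, Z. Wen, J. Zhang, "An improved finite-time analysis of temporal difference learning with deep neural networks," arXiv:2405.04017.

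[6] W.-C. Lee, F. Orabona, "A robust $\widetilde{\mathcal O}(1/\sqrt T)$ rate for unprojected TD learning with linear function approximation," arXiv:2506.01052.

[7] H. Settai, T. Kozuno, S. Ito, "On the convergence of semi-gradient TD: A mean field perspective," arXiv:2610.20014.

[8] A. Agazzi, J. Lu, "Temporal-difference learning with nonlinear function approximation: Lazy training and mean field regimes," arXiv:1905.10917.

[9] D. Brandfonbrener, J. Bruna, "Geometric insights into the convergence of nonlinear TD learning," arXiv:1905.12185.

[10] L. Baird, "Residual algorithms: Reinforcement learning with function approximation," *ICML*, 1995.

[11] J. N. Tsitsiklis, B. Van Roy, "Feature-based methods for large scale dynamic programming," *Machine Learning*, 1996.

[12] E. Boix-Adserà, E. Littwin, "Tight conditions for when the NTK approximation is valid," arXiv:2305.13141.

[13] Y. Ollivier, "Approximate temporal difference learning is a gradient descent for reversible policies," 2018.

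[14] G. Sokar, R. Agarwal, P. S. Castro, U. Evci, "The dormant neuron phenomenon in deep reinforcement learning," *ICML*, 2023.

[15] I. Pinelis, "Optimum bounds for the distributions of martingales in Banach spaces," *Ann. Probab.*, 1994.

## Appendix A: Proof of Lemma 2

**Parts (i) and (ii).** The point $(\xi_{i1}(0),w_i(0))$ has density $\ell\varphi(\ell\xi)\varphi(w)$, and each twin pair contains one neuron of each sign. The expected mass of one strip class is therefore
$$\frac12\int_0^\infty w\varphi(w)\int_0^w\varphi(\ell\xi)\,d\xi\,dw=\frac{\varphi(0)}4+o(1),\qquad \frac{\varphi(0)}4=0.0997\ldots$$
Similarly, the expected size of the strip is at most $m\ell\,\varphi(0)\mathbb E|w|<m\ell/3$. The edge has expected size $O(m\ell^{3/2})$ and expected mass $O(\sqrt\ell)$. The expected bulk fraction is $\frac12-O(\ell)$. By dominated convergence, the expected strip mass outside the core is at most $0.003$ for large $\Lambda$.

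Each mass above, and the strip and edge sizes divided by $m\ell$, is a sum over independent pairs with variance $O(1/(m\ell))$. The bulk fraction has variance $O(1/m)$. By Chebyshev's inequality and (3), a deviation of $1/L$ has probability $O(L^2/(m\ell))=o(m^{-1/2})$.

**Part (iii).** The number of exceptional neurons has mean and variance $O(mL\ell^{3/2})$, and $mL\ell^{3/2}\ge\sqrt m$ by (3). The gate averages have variance $O(1/m)$. Chebyshev's inequality gives failure probability $O(m^{-1/2})$ per stage.

**Part (iv).** Before $t_\star$, a sample in stage $n$ has $|\Delta_t|=O(A_n)$. Hence $|\delta h_j|=O_\kappa(\alpha/(p\tau_n))=o(\ell)$. Each node carries $O_\kappa(1)$ states of probability $p$, so the conditional mean of $|\delta h_j|$ is $O_\kappa(\alpha/\tau_n)$.

The weights $g$ are predictable. Center the increments $g\,\delta h_j$ and $|\delta h_j|$, and stop them at $t_\star$. On a block of $\lceil\tau_n/\alpha\rceil$ steps, the maximal Azuma–Hoeffding inequality bounds all partial sums by
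$$O_\kappa\Big(\frac1p\sqrt{\frac{\alpha L}{\tau_n}}\Big)=O_\kappa\big(m^{-1/3}L^{-3/2}\big)=o(\ell),$$
except with probability $m^{-4}$. There are $O_\kappa(\sqrt m)$ blocks and $O_\kappa(mL)$ sequences. An interval of local length $\vartheta$ meets $O(1+\vartheta)$ blocks. A union bound proves (7), and summing over the stages proves the lemma. ∎

## Appendix B: Proof of Theorem 2

For each sufficiently large power of two $m'$, put $L'=\log m'$. Build the trigger and the stages of Section V-A for width $m'$ and $\tau=m'^{1/3}L'^{10}$. Place these copies in mutually orthogonal coordinates. Let them share the restart state and the state on $x_*$.

Copy $m'$ uses stationary probability $O_\kappa(L'^{-2})$ and adds $L'^{-3/2}$ to $\|v\|^2$. Both quantities are summable over powers of two. If the first $m'$ is large enough, we obtain an instance in which each copy has its prescribed state probabilities. Updates in one copy do not affect any other.

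Given $m$, use the copy with $m'\le m<2m'$. Keep its features and the parameters $p,\tau_n,\ell_n,N$, and read $L'$ for $L$. In the analysis, multiply every $A_n$ by $\sqrt{m/m'}$. Then (4)–(6) hold exactly, and (3) holds up to constant factors.

The only other change is that $q_{0,1}$ starts at $-\sqrt{m'/m}\in[-1,-0.7]$ and stays within $o(1)$ of that value up to training time $\tau_2$. Stage 1 is therefore still driven, and Lemmas 2–7 apply. Stage $N$ produces a squared error of at least
$$0.003\,pA_N^2\ \ge\ 0.003\,L'^{-12}m'^{\,1/6-3\eta/2}\ \ge\ m^{1/6-2\eta}.\qquad\blacksquare$$

## Appendix C: Proof of Proposition 1

This is the drift argument of [1]. Constants $C_1,C_2$ depend only on $\gamma$.

Let $\overline W_i=W_i(0)+2a_iv/\sqrt m$, so that $\|W(0)-\overline W\|\le2$. For $\lambda\ge2$, call $W$ *$\lambda$-close* if $\max_i\|W_i-W_i(0)\|\le\lambda/\sqrt m$. Put $B(0)=0$ and, for $x\ne0$,
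$$B(x)=\big|\nabla Q_0(x)^\top\overline W-V(x)\big|+\frac{2\lambda}m\,\#\Big\{i:|W_i(0)^\top x|\le\frac{\lambda\|x\|}{\sqrt m}\Big\}.$$
Binomial second moments give $\mathbb E\|B\|_\pi^2=O(\lambda^4/m)$. If $W$ is $\lambda$-close, only the neurons counted in $B(x)$ can have changed their gate at $x$. Hence
$$|\nabla Q(x;W)^\top\overline W-V(x)|\le B(x),\qquad |Q(x;W)-\nabla Q_0(x)^\top W|\le B(x). \tag{22}$$

For a $\lambda$-close iterate, $|\Delta_t|\le1+2\lambda\le3\lambda$. Write $e_t=Q_t-V$. Using $\nabla Q_t^\top W(t)=Q_t$, (22) and $\|Pe_t\|_\pi\le\|e_t\|_\pi$, the conditional mean of $\delta\|W(t)-\overline W\|^2$ is at most
$$-2\alpha(1-\gamma)\|e_t\|_\pi^2+4\alpha\|e_t\|_\pi\|B\|_\pi+9\alpha^2\lambda^2 .$$
This also holds for MN-NTD, because its constraint set is convex and contains $\overline W$. Let $T'$ be the smaller of $T$ and the first time at which the iterate is not $\lambda$-close. Summing gives
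$$\frac1T\,\mathbb E\sum_{t<T'}\|e_t\|_\pi^2\le C_1\Big(\frac1S+\frac{\lambda^4}m+\alpha\lambda^2\Big). \tag{23}$$
When $T'=T$, (22) also gives $|\overline Q_T-\frac1T\sum_{t<T}Q_t|\le2B$. Taking $\lambda=R=2$ proves (a).

For (b), take $\lambda=H\sqrt S$ for a constant $H\ge2$. Suppose $m\ge H^4S^3$ and $\alpha\le1/(H^2S^2L)$. The right side of (23) is then at most $3C_1/S$.

Up to time $T'$, the process $\sqrt m\,(W_i(t)-W_i(0))$ is a drift term plus a martingale. For every $i$, the drift has norm at most $2\alpha\sum_{t<T'}\|e_t\|_\pi$. By Markov's inequality, this exceeds $\lambda/2$ with probability at most $C_2/H$.

The martingale has increments of norm at most $6\alpha\lambda$. A Hilbert-space martingale with $T$ increments of norm at most $\beta$ ever reaches norm $a$ with probability at most $2\exp(-a^2/(2T\beta^2))$ [15]. So the martingale of neuron $i$ reaches $\lambda/2$ with probability at most $2m^{-H^2/288}$.

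For large $H$, a union bound gives $T'=T$ with probability at least $0.95$. Markov's inequality applied to (23) and to $\|B\|_\pi^2$ proves (b). ∎
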